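# The Exact Complexity of Decentralized Training

Claude

*Autonomous unpublished manuscript*

## Abstract

For gossip-based training of smooth non-convex models with stochastic gradients, the best known lower and upper bounds differ by a logarithmic factor. This paper closes the gap. We determine the minimax iteration complexity up to absolute constants, for every number of workers, spectral gap, noise level and data heterogeneity. Neither of the known bounds is tight: a logarithm is necessary, and its argument is set by the gradient noise. The lower bound follows from a theorem that holds on every connected graph and contains the lower bound of Lu and De Sa as a special case. The upper bound is attained by DeCAT, a gossip algorithm that combines gradient tracking with cluster averaging. Our hard instance also removes the $\log n$ loss from the lower bound of Tyurin and Richtárik for identically distributed data.

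## 1 Introduction

In decentralized training, $n$ workers minimize the average of their losses while talking only to their neighbors in a graph. Lu and De Sa [1] describe such a system by three layers: application, protocol and topology. They consider $L$-smooth losses with initial gap $\Delta$, gradient variance $\sigma^2$, and $B$ samples per worker per iteration. Their main theorem gives a graph of diameter $D$ on which finding an $\epsilon$-stationary point takes $\Omega(\Delta L\sigma^2/(nB\epsilon^4)+\Delta LD/\epsilon^2)$ iterations.

**The logarithmic gap.** For a gossip matrix with spectral gap $1-\lambda$, this bound becomes [1, 2]

$$\Omega\left(\frac{\Delta L\sigma^2}{nB\epsilon^4}+\frac{\Delta L}{\epsilon^2\sqrt{1-\lambda}}\right).\tag{1}$$

The algorithms DeTAG [1] and MG-DSGD [2] reach (1) only up to logarithms. In the guarantee for DeTAG, the second term is multiplied by at least $\log n$.

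**Noise and topology together.** The two terms of (1) come from separate examples, one with noise on a complete graph and one without noise on a sparse graph. Neither example charges a worker for the time it takes to collect samples from a sparse graph. So we ask: *Is (1) attainable, and if not, what is the exact complexity?*

We show that (1) is not attainable. For $1/2\le\lambda\le\cos(\pi/n)$, the answer is

$$\Theta\left(\frac{\Delta L\sigma^2}{nB\epsilon^4}+\frac{\Delta L}{\epsilon^2\sqrt{1-\lambda}}\log\left(2+\frac{(1-\lambda)\sigma^2}{B\epsilon^2}\right)\right),\tag{2}$$

plus a start-up term that is independent of $\epsilon$ and that we also determine. Our contributions are:

- In Section 4, we prove a lower bound for every connected graph, and deduce a gossip lower bound that exceeds (1) by up to a factor $\log n$.
- In Section 5, we show how a fixed gossip matrix can average noise over clusters of workers.
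- In Section 6, we give DeCAT and prove that it matches the gossip lower bound for all $n\ge2$ and all $\lambda\in(0,1)$.

## 2 Related Work

**Decentralized Training.** Chebyshev-accelerated gossip gives the optimal dependence on the spectral gap for deterministic problems, both convex [10] and non-convex [11]. DeTAG [1] combines accelerated gossip with gradient tracking [12] and mini-batching, and DeCAT is built on this design. Recent guarantees for heavy-tailed noise [13] and for stochastic convex problems [14] are likewise near-optimal. Vogels et al. [15] and Takezawa et al. [16] observed that the effect of noise is not captured by the spectral gap alone. Our use of a Frobenius norm is in the same spirit.

**Lower Bounds in Stochastic Optimization.** We use the zero-chain method of Carmon et al. [4], the Bernoulli masking of Arjevani et al. [5], and the splitting of a chain between distant workers [1, 10]. Yuan et al. [2] extended (1) from $\lambda=\cos(\pi/n)$ to all smaller $\lambda$.

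The closest work is that of Tyurin and Richtárik [3]. For identically distributed data they identified an equilibrium time, of which our sampling radius $\tau_G$ is the synchronous case. Their Fragile SGD attains it, while their lower bound is smaller by a factor $1+\log n$. Their bound for heterogeneous data assumes smoothness only of the average loss, so it does not apply to the class studied here.

Tyurin [6] introduced a chain in which several coordinates must be known before the next one appears, together with a penalty on negative coordinates. We borrow both ideas. The constants of that chain grow with the number of required coordinates, and the bounds in [6, 7] lose powers of $\log n$. Our chain uses blocks of independently masked coordinates, and the block width costs nothing.

Expanders with edges replaced by paths were used by Kovalev et al. [8], as described and extended in [9]. There they give a logarithmic lower bound for deterministic strongly convex problems whose local smoothness constants far exceed the global one. We use the same graphs, but all our losses are $L$-smooth and the logarithm in (2) is caused by noise.

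**Table 1.** Iteration bounds divided by $\Delta L/\epsilon^2$, without constants. Here $S=\sigma^2/(B\epsilon^2)$, $\ell=(1-\lambda)^{-1/2}$, $1/2\le\lambda\le\cos(\pi/n)$ and $\varsigma_0^2\le\Delta L$. Other symbols are defined in Section 3.

| | Source | Network | Bound |
|---|---|---|---|
| Lower | [1, 2] | worst gossip matrix | $S/n+\ell$ |
| | [3], $B=1$ | every graph | $\tau_G(S)/(1+\log n)$ |
| | **Theorem 1** | every graph | $\tau_G(S)+D_G(1/4)$ |
| | **Corollary 1** | worst gossip matrix | $S/n+\ell\log(2+S/\ell^2)$ |
| Upper | DeTAG [1] | every gossip matrix | $S/n+\ell\log\big(n+\varsigma_0n/(\epsilon\sqrt{\Delta L})\big)$ |
| | **DeCAT (Theorem 3)** | every gossip matrix | $S/n+\ell\log(2+S/\ell^2)$ |

## 3 Setting

We follow the layered model of [1]. Constants hidden by $O$, $\Omega$ and $\Theta$ are absolute, and logarithms are natural. For a matrix, $\|\cdot\|$ is the spectral norm.

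### 3.1 Application Layer

**Function class.** Worker $i\in[n]$ has a loss $f_i:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient, where $d$ is arbitrary. The class $\mathcal F_{\Delta,L,\varsigma_0}$ consists of the averages $f=\frac1n\sum_if_i$ with

$$f(0)-\inf f\le\Delta,\qquad\frac1n\sum_{i=1}^n\|\nabla f_i(0)-\nabla f(0)\|^2\le\varsigma_0^2.$$

We allow any $\varsigma_0\in[0,\infty]$. The lower bounds of [1] are stated for $\varsigma_0=\infty$.

**Oracle class.** In $\mathcal O_{\sigma^2}$, a query by worker $i$ at $x$ uses fresh independent randomness and returns an unbiased estimate of $\nabla f_i(x)$ with variance at most $\sigma^2$. We write

$$S=\frac{\sigma^2}{B\epsilon^2}.$$

### 3.2 Protocol Layer

**Algorithm class.** The workers are the vertices of a connected graph $G$. In each iteration $t=0,1,\dots$, every worker makes at most $B$ queries and communicates with its neighbors.

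The class $\mathcal A_B$ consists of the zero-respecting algorithms, defined as follows. Put $\mathcal K_{0,i}=\emptyset$. Let $\mathcal K_{t+1,i}$ be the union, over all $i'$ equal or adjacent to $i$, of $\mathcal K_{t,i'}$ and the supports of the oracle responses to $i'$ in iteration $t$. The queries of worker $i$ in iteration $t$ must be supported in $\mathcal K_{t,i}$. The output $\hat x_t$ after $t$ iterations must be supported in $\bigcup_i\mathcal K_{t,i}$. This covers every algorithm allowed in [1]. Algorithms may know the network and the class parameters.

**Gossip.** Let $J=\mathbf 1\mathbf 1^\top/n$. Let $\mathcal W_{n,\lambda}$ be the set of symmetric, nonnegative, doubly stochastic matrices $W$ with $\|W-J\|=\lambda$. The graph of $W$ joins $i\ne j$ when $W_{ij}>0$. If the workers hold the columns of $Z\in\mathbb R^{d\times n}$, a gossip step gives them the columns of $ZW$. The class $\mathcal A_{B,W}\subset\mathcal A_B$ contains the algorithms that communicate only through one round of gossip with $W$ per iteration.

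For $\lambda\in(0,1)$ we put

$$\ell=\min\left\{n,\frac1{\sqrt{1-\lambda}}\right\},\qquad\Lambda(u)=1+\frac{\log(1+u)}{\log(2/\lambda)}.$$

If $1/2\le\lambda\le\cos(\pi/n)$, then $\ell=(1-\lambda)^{-1/2}$ and $\Lambda(u)=\Theta(\log(2+u))$.

### 3.3 Topology Layer

Let $D$ be the diameter of $G$, and let $N_r(I)$ be the set of workers within distance $r$ of a set $I$. Let $V_{\max}(r)$ and $V_{\min}(r)$ be the largest and smallest size of a ball $N_r(i)$. The **sampling radii** are

$$\tau_G(S)=\min\{r\in\mathbb N^+:rV_{\max}(r)\ge S\},\qquad\bar\tau_G(S)=\min\{r\in\mathbb N^+:rV_{\min}(r)\ge S\}.$$

They measure how long the best and the worst placed worker need to collect $\sigma^2/\epsilon^2$ samples. For $\mu\in[0,1]$, the **separation** is

$$D_G(\mu)=\max\{\operatorname{dist}(I,I'):I\neq\emptyset,\ |I|\ge\mu n,\ |I'|\ge n/4\}.$$

### 3.4 Complexity Measures

As in [1], $T_\epsilon(A,f,O,G)$ is the least $t$ with $\mathbb E\|\nabla f(\hat x_t)\|\le\epsilon$. With $G$ the graph of $W$, the minimax gossip complexity is

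$$T^\star_\epsilon(n,\lambda)=\sup_{W\in\mathcal W_{n,\lambda}}\ \inf_{A\in\mathcal A_{B,W}}\ \sup_{f\in\mathcal F_{\Delta,L,\varsigma_0},\ O\in\mathcal O_{\sigma^2}}T_\epsilon(A,f,O,G).$$

Throughout the paper we assume $\epsilon^2\le10^{-5}\Delta L$. Some condition of this kind is needed, since the origin is $\epsilon$-stationary when $\epsilon^2\ge2\Delta L$.

## 4 Lower Bound

We first treat an arbitrary protocol on a given graph. We then choose the worst graph for a given spectral gap. All proofs are in the supplementary material.

### 4.1 Lower Bound for Arbitrary Protocol

In the usual probabilistic chain, a single lucky sample unlocks the next link, and a large network contains many workers who might be lucky. We replace each coordinate by a wide block and reveal its coordinates independently. The next block opens only when more than a quarter of the current block is known. The variance is unchanged, but now every worker must hear from $\Omega(\sigma^2/\epsilon^2)$ fresh samples before the chain can advance.

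**Theorem 1.** *For every connected graph $G$, there exist $f\in\mathcal F_{\Delta,L,\varsigma_0}$ and $O\in\mathcal O_{\sigma^2}$ such that every $A\in\mathcal A_B$ satisfies*

$$T_\epsilon(A,f,O,G)=\Omega\left(\frac{\Delta L}{\epsilon^2}\tau_G(S)+\frac{\Delta L}{\epsilon^2}D_G(1/4)+D_G(\mu_0)\right),\qquad\mu_0=\frac1{1+\varsigma_0^2/(16\epsilon^2)}.$$

*The first term is a lower bound even when all workers have the same loss and the same oracle.*

**Dependency on the parameters.** The first term pays for collecting samples. The second pays for exchanges between large groups with different losses. The third is paid once, when a small group holds the only useful gradient at the origin.

**Consistency with the literature.** Since $\tau_G(S)\ge S/n$, the first term is at least $\Delta L\sigma^2/(nB\epsilon^4)$. For $D\ge2$, take a path on $D-1$ vertices and attach the other workers as leaves, half at each end. This graph has diameter $D$ and $1+D_G(1/4)=\Omega(D)$. Hence Theorem 1 implies Theorem 1 of [1], even with $\varsigma_0=0$.

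**Improvement upon previous results.** For identical data, mini-batch SGD inside the largest ball of radius $\tau_G(S)$ takes $O(\Delta L\tau_G(S)/\epsilon^2)$ iterations; this is the method of [3]. Theorem 1 shows that it is optimal up to a constant on every graph. Appendix B extends this to unequal computation and communication times.

### 4.2 Lower Bound for Decentralized Protocol

Define

$$\mathsf T=\frac{\Delta L\sigma^2}{nB\epsilon^4}+\frac{\Delta L}{\epsilon^2}\,\ell\,\Lambda\!\left(\frac S{\ell^2}\right)+\ell\,\Lambda\!\left(\min\left\{\frac n\ell,\frac{\varsigma_0^2}{\Delta L}\right\}\right).\tag{3}$$

Applying Theorem 1 to a subdivided expander gives the following.

**Corollary 1.** *For every $n\ge2$ and $\lambda\in(0,1)$, there exist $W\in\mathcal W_{n,\lambda}$ with graph $G$, $f\in\mathcal F_{\Delta,L,\varsigma_0}$ and $O\in\mathcal O_{\sigma^2}$ such that $T_\epsilon(A,f,O,G)=\Omega(\mathsf T)$ for every $A\in\mathcal A_B$. In particular this holds for every $A\in\mathcal A_{B,W}$.*

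**Gap in the existing bounds.** Take $\lambda=1/2$ and $S=n$. Then (1) gives $\Omega(\Delta L/\epsilon^2)$, while Corollary 1 gives $\Omega(\Delta L\log(n)/\epsilon^2)$. The bound of [3] cannot detect this factor, because $\tau_G(n)=O(\log n)$ on all such networks.

## 5 Cluster Averaging: Reducing Noise by Gossip

Mixing has two jobs. It must shrink the disagreement between workers, and it must reduce the noise that each worker sees. DeTAG does both by making the spectral norm of the mixing error at most $1/\sqrt n$, which costs a factor $\log n$.

The two jobs can be separated. A constant spectral norm suffices for the first. The second depends only on the Frobenius norm, because different workers have independent noise. The next lemma makes that norm small.

**Lemma 1.** *Let $W\in\mathcal W_{n,\lambda}$ and $r\in\mathbb N^+$. There is a symmetric doubly stochastic matrix $Q_r$ with*

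$$\|Q_r\|_F^2\le n/V_{\min}(r)$$

*such that $Z\mapsto ZQ_r$ can be computed with $4r$ gossip steps and local operations. Moreover, $Q_D=J$.*

The construction is a version with many roots of the gather-and-propagate scheme [17] behind DeFacto [1]. It uses only the given matrix $W$: each worker scales its gossip input and output by numbers computed once from $W$.

For the spectral norm we use standard Chebyshev acceleration [10]. Let $\mathrm{Ch}_R$ be the Chebyshev polynomial of degree $R$, and set

$$M_R=\frac{\mathrm{Ch}_R(W/\lambda)}{\mathrm{Ch}_R(1/\lambda)},\qquad R(u)=\left\lceil\frac{3\Lambda(u)}{\sqrt{1-\lambda}}\right\rceil.$$

**Lemma 2.** *Multiplication by $M_R$ takes $R$ gossip steps, and $M_RJ=JM_R=J$. If $u\ge0$ and $R\ge R(u)$, then $\|M_R-J\|^2\le\frac1{16(1+u)}$.*

Let $\mathrm{Mix}(u)$ be $M_{R(u)}$ if $R(u)\le4D$, and $Q_D=J$ otherwise. It satisfies the norm bound of Lemma 2 and costs $\min\{R(u),4D\}$ gossip steps.

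## 6 DeCAT: Optimal Complexity with Gossip

DeCAT is gradient tracking in which each communication consists of cluster averaging followed by a constant-factor contraction. Only the first tracker is mixed more accurately.

> **Algorithm 1.** Decentralized Cluster-Averaged Tracking (DeCAT). Worker $i$ holds column $i$ of $X_k$, $Y_k$ and $\tilde G_k$.
>
> **Require:** $X_0=0$, $\alpha=\frac1{2L}$, $r=\bar\tau_G(S)$, $P=Q_r\,\mathrm{Mix}(0)$, $P_0=Q_r\,\mathrm{Mix}\big(\frac{\varsigma_0^2}{\Delta L}\big)$.
>
> **For** phases $k=0,1,\dots$:
>
> 1. In $2r$ iterations, each worker averages $2rB$ stochastic gradients at its column of $X_k$. Call the result $\tilde G_k$.
> 2. Set $Y_0=\tilde G_0P_0$ if $k=0$, and $Y_k=(Y_{k-1}+\tilde G_k-\tilde G_{k-1})P$ otherwise.
> 3. Set $X_{k+1}=(X_k-\alpha Y_k)P$.
>
> **Output** after $k$ phases: $\bar x_k=X_k\mathbf 1/n$.

All steps are oracle queries, local linear operations or gossip steps, so DeCAT belongs to $\mathcal A_{B,W}$.

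**Theorem 2.** *Let $A$ be DeCAT. For every $W\in\mathcal W_{n,\lambda}$ with graph $G$, every $f\in\mathcal F_{\Delta,L,\varsigma_0}$ and every $O\in\mathcal O_{\sigma^2}$,*

$$T_\epsilon(A,f,O,G)=O\left(\frac{\Delta L}{\epsilon^2}\left(\bar\tau_G(S)+\min\left\{D,\frac1{\sqrt{1-\lambda}}\right\}\right)+\min\left\{D,\frac{\Lambda(\varsigma_0^2/(\Delta L))}{\sqrt{1-\lambda}}\right\}\right).$$

A spectral gap forces balls to grow, which bounds both $\bar\tau_G$ and $D$. This yields the exact complexity.

**Theorem 3.** *For every $n\ge2$, $\lambda\in(0,1)$ and $W\in\mathcal W_{n,\lambda}$, DeCAT needs $O(\mathsf T)$ iterations, with $\mathsf T$ as in (3). Consequently*

$$T^\star_\epsilon(n,\lambda)=\Theta(\mathsf T).$$

**Improvement on complexity.** The logarithm that multiplies $\Delta L/\epsilon^2$ in (2) contains neither $n$ nor $\varsigma_0$, and it disappears when $S\le\ell^2$. Heterogeneity enters only through an additive term, which stays bounded as $\varsigma_0\to\infty$. Corollary 1 allows arbitrary messages, so no protocol beats gossip in the worst case over $\mathcal W_{n,\lambda}$.

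**Fixed topologies.** The bounds also meet on many individual networks. Suppose $\varsigma_0^2\le\Delta L$. On a ring, Theorems 1 and 2 give $\Theta(\frac{\Delta L}{\epsilon^2}(S/n+n))$. On every network with degrees $O(1)$ and $1-\lambda=\Omega(1)$, we have $V_{\max}(r)\le e^{O(r)}$. There Theorems 1 and 3 give $\Theta(\frac{\Delta L}{\epsilon^2}(S/n+\log(2+S)))$.

## 7 Conclusion

The minimax complexity of gossip training is (3), up to absolute constants. Reaching it required both a stronger lower bound and a faster algorithm. Our results concern zero-respecting algorithms and fixed symmetric gossip matrices, and DeCAT uses knowledge of $W$ in preprocessing. On an individual irregular graph with heterogeneous data, Theorems 1 and 2 need not match, and we leave that case open.

# Supplementary Material

## A Technical Proof

### A.1 Proof to Theorem 1

We give one instance for each of the three terms. The instance for the largest term then proves the theorem.

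**The block chain.** Let $\psi(a)=3v^2-2v^3$, where $v=\min\{1,\max\{0,4a-1\}\}$. Then $\psi=\psi'=0$ on $(-\infty,1/4]$ and $\psi=1$ on $[1/2,\infty)$. Also $0\le\psi'\le6$, and $\psi'$ is $96$-Lipschitz.

A point $x\in\mathbb R^{Hw}$ consists of $H$ blocks of width $w$, with coordinates $x_{j,m}$. Put $a_0=1$ and $a_j(x)=\frac1w\sum_m\tanh x_{j,m}$. For weights $c\in[0,4]^H$, define

$$F^c(x)=\sum_{j,m}\min\{x_{j,m},0\}^2-w\sum_{j=1}^Hc_j\,\psi(a_{j-1})(1+a_j).$$

Write $F$ for the function with all $c_j=1$. Differentiating gives

$$\partial_{j,m}F^c=2\min\{x_{j,m},0\}-b_j\operatorname{sech}^2x_{j,m},\qquad b_j=c_j\psi(a_{j-1})+c_{j+1}\psi'(a_j)(1+a_{j+1}),\tag{4}$$

where the last term is absent for $j=H$.

**Lemma 3.** *For all $H$ and $w$:*

1. *$F(0)-\inf F\le2wH$.*
2. *$F^c$ is $900$-smooth.*
3. *If block $H$ of $x$ is zero, then $\|\nabla F(x)\|>\sqrt w/2$.*

*Proof.* Part 1 follows from $F(0)\le0$ and $F\ge-2wH$.

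For part 2, note that $0\le b_j\le52$. Given $x$ and $y$, put $\delta_j=|a_j(x)-a_j(y)|$, with $\delta_0=\delta_{H+1}=0$. By Cauchy–Schwarz, $\|\delta\|\le\|x-y\|/\sqrt w$. Also

$$|b_j(x)-b_j(y)|\le4(6\delta_{j-1}+192\delta_j+6\delta_{j+1}),$$

so $\|b(x)-b(y)\|\le816\|\delta\|$. The function $\operatorname{sech}^2$ is bounded by $1$ and is $1$-Lipschitz. Hence (4) gives

$$\|\nabla F^c(x)-\nabla F^c(y)\|\le(2+52)\|x-y\|+\sqrt w\,\|b(x)-b(y)\|\le870\|x-y\|.$$

For part 3, let $j$ be the first index with $a_j<1/2$. Then $\psi(a_{j-1})=1$, so $b_j\ge1$. For every real $s$,

$$2\max\{-s,0\}+1-\tanh^2s\ge1-\tanh s.$$

For $s\ge0$ this is clear. For $s<0$ it follows from $|\tanh s|+\tanh^2s\le2|s|$. Therefore

$$\|\nabla F(x)\|\ge\frac1{\sqrt w}\sum_m\big(-\partial_{j,m}F(x)\big)\ge\sqrt w\,(1-a_j)>\frac{\sqrt w}2.\qquad\blacksquare$$

**Rescaling.** Each setting below supplies $900$-smooth functions $F_i$ with average $F$. We set

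$$f_i(x)=\frac{L\gamma^2}{900}F_i(x/\gamma),\qquad\gamma=\frac{3600\,\epsilon}{L\sqrt w},\qquad H=\left\lfloor\frac{\Delta L}{28800\,\epsilon^2}\right\rfloor.$$

Then $\nabla f_i(x)=\frac{4\epsilon}{\sqrt w}\nabla F_i(x/\gamma)$, and we scale the oracles in the same way. By Lemma 3, each $f_i$ is $L$-smooth, $f(0)-\inf f\le\Delta$, and

$$\|\nabla f(x)\|>2\epsilon\quad\text{whenever block }H\text{ of }x\text{ is zero}.\tag{5}$$

Our assumption on $\epsilon$ gives $H\ge3$, so $H-2=\Omega(\Delta L/\epsilon^2)$. Rescaling does not change supports, so we track queries in the unscaled variables.

**Causality.** A query *introduces* a coordinate if the coordinate is zero in the query and nonzero in the response. Induction on $t$ in the definition of $\mathcal K_{t,i}$ gives:

**(C)** Every coordinate in $\mathcal K_{t,i}$ was introduced in some iteration $s<t$ by a worker within distance $t-s$ of $i$.

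**(Setting 1, Step 1: the oracle.)** Let $F_i=F$ for all $i$. The *level* of $x$ is $\nu(x)=\max\{j\ge0:a_j(x)>1/4\}$. Put $p=\min\{1,16\epsilon^2/\sigma^2\}$. A seed $z\in\{0,1\}^w$ has independent Bernoulli($p$) entries.

The oracle returns $\nabla F(x)$, except in block $j=\nu(x)+1$ when $j\le H$. In that block it returns

$$2\min\{x_{j,m},0\}-\frac{z_m}p\,\psi(a_{j-1})\operatorname{sech}^2x_{j,m}.$$

Since $\psi'(a_j)=0$, the oracle is unbiased by (4). Its variance is at most $w(1-p)/p$, which becomes $16\epsilon^2(1-p)/p\le\sigma^2$ after rescaling. For $j>\nu(x)+1$ we have $b_j=0$. Hence:

**(L)** A query of level $\nu$ introduces nothing in blocks beyond $\nu+1$. It introduces the coordinate $(\nu+1,m)$ only if $z_m=1$.

**(Setting 1, Step 2: no worker is lucky.)** Let $r=\tau_G(S/128)-1$ and $T_0=(H-1)(r+1)$. Either $r=0$ or $rV_{\max}(r)<S/128$. In both cases $pBrV_{\max}(r)\le1/8$.

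Draw a seed in advance for each worker, iteration and query slot. For a worker $i$ and $0\le t\le T_0$, consider the seeds of the workers in $N_r(i)$ in iterations $s\ge0$ with $t-r\le s<t$. There are at most $BrV_{\max}(r)$ of them. Let $U_{t,i}$ be the set of $m\in[w]$ such that one of these seeds has $z_m=1$.

The events $m\in U_{t,i}$ are independent over $m$, and each has probability at most $1/8$. Hoeffding's inequality gives $\Pr(|U_{t,i}|>w/4)\le e^{-w/32}$. Neither $H$ nor $r$ depends on $w$, so we may choose

$$w=\lceil32\log(2n(T_0+1))\rceil.$$

With probability at least $1/2$, all these sets satisfy $|U_{t,i}|\le w/4$. Call this event $\mathcal E$.

**(Setting 1, Step 3: progress.)** We claim that on $\mathcal E$, for $0\le j\le H-1$, every query made before iteration $j(r+1)$ has level less than $j$. For $j=0$ there is nothing to prove.

Assume the claim for some $j\le H-2$, and suppose it fails for $j+1$. Take an earliest query whose level $j'$ is at least $j+1$. It is made by some worker $i$ in an iteration $t<(j+1)(r+1)$. Since $a_{j'}>1/4$, it has more than $w/4$ nonzero coordinates $(j',m)$.

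By (C), each of them was introduced in an iteration $s<t$ by a worker within distance $t-s$ of $i$. By the choice of $t$, the introducing query had level at most $j$. By (L), it follows that $j'=j+1$, that this query had level exactly $j$, and that its seed had $z_m=1$. The induction hypothesis gives $s\ge j(r+1)$, so $t-s\le r$. Thus every such $m$ lies in $U_{t,i}$, which contradicts $\mathcal E$. This proves the claim.

On $\mathcal E$, all queries before iteration $T_0$ therefore have level at most $H-2$. By (L) and (C), block $H$ of $\hat x_t$ is zero for all $t\le T_0$. By (5), $\mathbb E\|\nabla f(\hat x_t)\|>\epsilon$ for these $t$. Since $V_{\max}$ is nondecreasing, $\tau_G(S)\le128\,\tau_G(S/128)$. Hence

$$T_\epsilon>T_0\ge\frac{H-1}{128}\,\tau_G(S),$$

which gives the first term.

**(Setting 2, Step 1: the losses.)** Take $w=1$ and exact gradients. Let $I_1,\dots,I_H$ be nonempty sets of workers with $|I_1|\ge\mu_0n$ and $|I_j|\ge n/4$ for $j\ge2$. Put $c_{ij}=\frac n{|I_j|}\mathbb 1\{i\in I_j\}$ and

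$$F_i(x)=F^{(1,c_{i2},\dots,c_{iH})}(x)+(1-c_{i1})\,x_1.$$

For each $j$ the numbers $c_{ij}$ average to $1$, so the $F_i$ average to $F$. They are $900$-smooth by Lemma 3. Since $\nabla F_i(0)=-c_{i1}e_1$,

$$\frac1n\sum_i\|\nabla f_i(0)-\nabla f(0)\|^2=16\epsilon^2\left(\frac n{|I_1|}-1\right)\le\varsigma_0^2.$$

**(Setting 2, Step 2: progress.)** If $x_j=0$, then (4) gives $\partial_jF_i(x)=-c_{ij}\psi(a_{j-1})$, also for $j=1$. So only workers in $I_j$ can introduce coordinate $j$. For $j\ge2$ they need a query with $x_{j-1}\ne0$.

Let $s_j$ be the first iteration in which coordinate $j$ is introduced. By (C), $s_j\ge s_{j-1}+\operatorname{dist}(I_{j-1},I_j)$. Then (5) gives

$$T_\epsilon>\sum_{j=2}^H\operatorname{dist}(I_{j-1},I_j).$$

For the second term, take $I_1=[n]$ and let $I_2,\dots,I_H$ alternate between two sets that attain $D_G(1/4)$. The sum is $(H-2)D_G(1/4)$. For the third term, let the pair $(I_1,I_2)$ attain $D_G(\mu_0)$, and put $I_j=I_2$ for $j>2$. $\blacksquare$

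### A.2 Proof to Corollary 1

Put $\beta=2/\lambda>2$. We first construct the network.

**Lemma 4.** *There is an absolute constant $C$ with the following property. For all $n\ge2$ and $\lambda\in(0,1)$, some $W\in\mathcal W_{n,\lambda}$ has a graph $G$ such that:*

1. *$\ell\le C(1+D_G(1/4))$.*
2. *$V_{\max}(r)\le C\ell\beta^{Cr/\ell}$ for all $r\ge0$.*
3. *For every $\mu\in[0,1]$ there is a nonempty set $I$ with $|I|\ge\mu n$ and $|N_r(I)|\le C(\mu n+\ell)\beta^{Cr/\ell}$ for all $r\ge0$.*

*Proof.* For $n\le3$, take $W=\lambda\,\mathrm{Id}+(1-\lambda)J$. Now assume $n\ge4$.

**(Step 1: the graph.)** Put $q=\max\{1,\ell/320\}$, so that $q\le\ell\le320q$ and $n\ge4q$. Let $m=\lfloor\sqrt{n/q}\rfloor^2$. Then $m\ge4$ and $n/(4q)\le m\le n/q$.

We use the Margulis–Gabber–Galil theorem [18, Theorem 8.2]: for every square $m$, there is an $8$-regular multigraph on $m$ vertices whose second adjacency eigenvalue is at most $5\sqrt2$. Delete its loops and merge its parallel edges. The resulting *base graph* has degrees at most $8$ and Laplacian gap at least $(8-5\sqrt2)/8>1/9$. It is connected, so its number of edges $e$ lies in $[3m/4,4m]$.

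Insert $n-m$ new vertices into the edges as evenly as possible, and call the resulting graph $G_0$. Each base edge becomes a path, which we call a *segment*. The average number of inserted vertices is

$$y=\frac{n-m}e\in\left[\frac{q-1}4,\ \frac43(4q-1)\right].$$

Each segment has length at least $1+\lfloor y\rfloor\ge(1+y)/2\ge q/8$ and at most $2+y\le6q$. In particular it has at most $7q$ vertices. Every vertex lies on at most $8$ segments.

**(Step 2: the spectral gap.)** For $x\in\mathbb R^n$, let $\mathcal D=\sum_{uv\in G_0}(x_u-x_v)^2$, and let $\mathcal D_P$ be the part of this sum on a segment $P$. Any two vertices $u,v$ of $P$ satisfy $(x_u-x_v)^2\le6q\mathcal D_P$.

Let $\bar x$ be the mean of $x$ over the base vertices $a$. The gap of the base graph gives $\sum_a(x_a-\bar x)^2\le54q\mathcal D$. Comparing each vertex of $P$ with a fixed endpoint $a(P)$, we get

$$\sum_v(x_v-\bar x)^2\le\sum_P14q\left(6q\mathcal D_P+(x_{a(P)}-\bar x)^2\right)\le(84+112\cdot54)\,q^2\mathcal D=6132\,q^2\mathcal D.$$

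Let $\mathcal L$ be the Laplacian of $G_0$ and put $W_0=\mathrm{Id}-\mathcal L/16$. This matrix is symmetric, doubly stochastic and positive semidefinite, with positive diagonal. Its spectral gap is at least $1/(16\cdot6132\,q^2)\ge(320q)^{-2}$.

Put $\kappa=1$ if $\ell\ge320$, and $\kappa=\lceil320^2\log\beta\rceil$ otherwise. In the first case $\|W_0^\kappa-J\|\le1-\ell^{-2}\le\lambda$. In the second case $q=1$ and $\|W_0^\kappa-J\|\le1/\beta\le\lambda$. So there is $\theta\in[0,1)$ for which

$$W=(1-\theta)W_0^\kappa+\theta\,\mathrm{Id}$$

belongs to $\mathcal W_{n,\lambda}$. An $r$-neighborhood in its graph $G$ is a $\kappa r$-neighborhood in $G_0$.

**(Step 3: growth.)** Fix a segment $P$. A base vertex in $N_r(P)$ is at most $8\kappa r/q$ base edges away from an endpoint of $P$. So there are at most $4\cdot8^{8\kappa r/q}$ such vertices. Every vertex of $N_r(P)$ lies on a segment that ends at one of them. For either value of $\kappa$, this gives

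$$|N_r(P)|\le224\,q\cdot8^{8\kappa r/q}\le224\,q\,\beta^{C'r/\ell}$$

with an absolute constant $C'$. Property 2 follows, since every vertex lies on a segment.

For property 3, let $I$ be a union of $j=\min\{e,\lfloor64\mu n/q\rfloor+1\}$ segments. Either $I=[n]$ or $|I|\ge jq/64\ge\mu n$. Now sum the last display over these segments and use $jq\le64\mu n+\ell$.

**(Step 4: separation.)** Property 1 is trivial for $\ell<320$. Otherwise $G=G_0$. Let $\phi(v)$ be the distance from $v$ to the nearest base vertex. Each value of $\phi$ is taken at most $8m\le8n/q$ times.

Sort the vertices by $\phi$, and let $I$ and $I'$ be the first and last $\lceil n/4\rceil$ of them. At least $n/2$ vertices have values in $[\max_I\phi,\min_{I'}\phi]$. So this interval contains at least $q/16$ integers. Since $\phi$ is $1$-Lipschitz, $1+\operatorname{dist}(I,I')\ge q/16$. $\blacksquare$

We now apply Theorem 1 to this graph. Write $\tau=\tau_G(S)$. Property 1 and $\tau\ge1$ give $\ell=O(\tau+D_G(1/4))$. Property 2 and $\tau/\ell\le\beta^{\tau/\ell}$ give

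$$S\le\tau V_{\max}(\tau)\le C\ell^2\beta^{(C+1)\tau/\ell}.$$

Taking logarithms, $\ell\Lambda(S/\ell^2)=O(\ell+\tau)$. Together with $\tau\ge S/n$, this yields the first two terms of (3).

For the third term, let $r=D_G(\mu_0)$ and take $I$ from property 3 with $\mu=\mu_0$. The workers outside $N_r(I)$ are at distance more than $r$ from $I$, so there are fewer than $n/4$ of them. Hence $3n/4\le C(\mu_0n+\ell)\beta^{Cr/\ell}$. Since $1/\mu_0\ge\varsigma_0^2/(\Delta L)$,

$$\min\left\{\frac n\ell,\frac{\varsigma_0^2}{\Delta L}\right\}\le\frac{2n}{\mu_0n+\ell}\le3C\beta^{Cr/\ell}.$$

So the third term of (3) is $O(\ell+D_G(\mu_0))$, which Theorem 1 also covers. $\blacksquare$

### A.3 Proof to Lemmas 1 and 2

**Lemma 1.** Choose a maximal set $\mathcal C$ of *centers* with pairwise distances greater than $2r$. Their balls of radius $r$ are disjoint, so $|\mathcal C|\le n/V_{\min}(r)$. By maximality, every worker is within distance $2r$ of $\mathcal C$.

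Layer $h$ consists of the workers at distance $h$ from $\mathcal C$. Let $\Pi_h$ be the diagonal projection onto it. For $i$ in layer $h\ge1$, let $\pi_i>0$ be the sum of $W_{ij}$ over $j$ in layer $h-1$. Put $\pi_i=1$ on $\mathcal C$ and $\Sigma=\operatorname{diag}(1/\pi_i)$. Define

$$A_h=\mathrm{Id}-\Pi_h+\Pi_h\Sigma W\Pi_{h-1},\qquad\Gamma=A_{2r}A_{2r-1}\cdots A_1.$$

Each $A_h$ is nonnegative and row-stochastic. It moves all mass from layer $h$ to layer $h-1$ and leaves the rest in place. So $\Gamma$ is row-stochastic, its columns outside $\mathcal C$ vanish, and $\Gamma_{cc}=1$ for $c\in\mathcal C$.

Let $\Gamma_c$ be column $c$ of $\Gamma$, let $m_c=\mathbf 1^\top\Gamma_c\ge1$, and set

$$Q_r=\sum_{c\in\mathcal C}\frac{\Gamma_c\Gamma_c^\top}{m_c}.$$

This matrix is symmetric and nonnegative, and $Q_r\mathbf 1=\sum_c\Gamma_c=\mathbf 1$. Its eigenvalues thus lie in $[-1,1]$, and its rank is at most $|\mathcal C|$. Hence $\|Q_r\|_F^2\le|\mathcal C|$. If $r=D$, there is a single center, so $\Gamma_c=\mathbf 1$ and $Q_r=J$.

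Finally, $Q_r$ is the product of $\Gamma$, a diagonal matrix and $\Gamma^\top$. Multiplication by a diagonal matrix is local. Each of the products

$$ZA_h=Z(\mathrm{Id}-\Pi_h)+\big((Z\Pi_h\Sigma)W\big)\Pi_{h-1},\qquad ZA_h^\top=Z(\mathrm{Id}-\Pi_h)+\big((Z\Pi_{h-1})W\big)\Sigma\Pi_h$$

uses one gossip step. The total is $4r$ steps. $\blacksquare$

**Lemma 2.** The matrix $M_R$ is a polynomial in $W$ of degree $R$ with value $1$ at $1$. This gives the first two claims. On $\mathbf 1^\perp$, the eigenvalues of $W/\lambda$ lie in $[-1,1]$. Therefore $\|M_R-J\|\le1/\cosh(R\theta)\le2e^{-R\theta}$, where $\theta=\operatorname{arccosh}(1/\lambda)$. Using $\log(1+s)\ge s\log2$ on $[0,1]$,

$$\theta=\log\left(1+\sqrt{1-\lambda^2}\right)+\log\frac1\lambda\ge\sqrt{1-\lambda}\,\log\frac2\lambda.$$

For $R\ge R(u)$ we obtain $\|M_R-J\|^2\le4(\lambda/2)^6(1+u)^{-6}\le\frac1{16(1+u)}$. $\blacksquare$

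### A.4 Proof to Theorem 2

For a random $d\times n$ matrix $Z$, write $\|Z\|_*=(\frac1n\mathbb E\|Z\|_F^2)^{1/2}$. Let $\nabla_k$ be the matrix of exact local gradients at the columns of $X_k$, and let $E_k=\tilde G_k-\nabla_k$. Put $\omega=\epsilon/\sqrt2$ and

$$\xi_k=L\|X_k(\mathrm{Id}-J)\|_*,\qquad\eta_k=\|Y_k(\mathrm{Id}-J)\|_*,\qquad g_k=\|\nabla_kJ\|_*.$$

These numbers are finite, by induction on $k$.

**(Step 1: mixing and noise.)** We have $PJ=JP=J$ and $P-J=Q_r(\mathrm{Mix}(0)-J)$, and similarly for $P_0$. By Lemmas 1 and 2, both $P-J$ and $P_0-J$ have spectral norm at most $1/4$ and squared Frobenius norm at most $n/V_{\min}(r)$.

Given the past, the columns of $E_k$ are independent and centered, with variance at most $\sigma^2/(2rB)$. So every fixed matrix $A$ satisfies $\|E_kA\|_*^2\le\frac{\sigma^2}{2rBn}\|A\|_F^2$. Since $rV_{\min}(r)\ge S$ and $\|J\|_F=1$,

$$\|E_kJ\|_*\le\omega,\qquad\|E_k(P-J)\|_*\le\omega,\qquad\|E_0(P_0-J)\|_*\le\omega.\tag{6}$$

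For finite $\varsigma_0$, we have $\|\nabla_0(\mathrm{Id}-J)\|_*\le\varsigma_0$. Lemma 2 then gives

$$\eta_0\le\varsigma_0\|P_0-J\|+\omega\le\tfrac14\sqrt{\Delta L}+\omega\le\sqrt{\Delta L}.$$

For $\varsigma_0=\infty$, we have $P_0=J$ and $\eta_0=0$.

**(Step 2: disagreement.)** By induction $Y_kJ=\tilde G_kJ$, so $X_{k+1}J=X_kJ-\alpha\tilde G_kJ$. Smoothness, (6) and $\alpha L=1/2$ give

$$\|\nabla_{k+1}-\nabla_k\|_*\le L\|X_{k+1}-X_k\|_*\le\xi_{k+1}+\xi_k+\tfrac12(g_k+\omega).$$

Multiply the two updates by $\mathrm{Id}-J$, and use $P(\mathrm{Id}-J)=P-J=(\mathrm{Id}-J)(P-J)$. With (6), this yields

$$\xi_{k+1}\le\tfrac14\xi_k+\tfrac18\eta_k,\qquad\eta_{k+1}\le\tfrac14\left(\eta_k+\xi_{k+1}+\xi_k+\tfrac12g_k+\tfrac12\omega\right)+2\omega.$$

Let $\|\xi\|$, $\|\eta\|$ and $\|g\|$ be the Euclidean norms of these sequences over $0\le k<K$. Since $\xi_0=0$, the first recursion gives $6\|\xi\|\le\|\eta\|$. The second gives

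$$\tfrac34\|\eta\|\le\eta_0+\tfrac12\|\xi\|+\tfrac18\|g\|+\tfrac{17}8\sqrt K\,\omega.$$

Hence $4\|\xi\|\le\eta_0+\frac18\|g\|+\frac{17}8\sqrt K\,\omega$. By Cauchy–Schwarz,

$$\|\xi\|^2\le\tfrac12\left(\eta_0^2+\|g\|^2+K\omega^2\right).\tag{7}$$

**(Step 3: descent.)** Let $v_k=\nabla_k\mathbf 1/n$. Then $\mathbb E\|v_k\|^2=g_k^2$ and $\mathbb E\|v_k-\nabla f(\bar x_k)\|^2\le\xi_k^2$. Smoothness, unbiasedness and (6) give

$$\mathbb Ef(\bar x_{k+1})\le\mathbb Ef(\bar x_k)-\alpha\,\mathbb E\langle\nabla f(\bar x_k),v_k\rangle+\frac\alpha4(g_k^2+\omega^2).$$

Use $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$, multiply by $2/\alpha=4L$, and sum over $k$. By (7) and the bound on $\eta_0$,

$$\sum_{k<K}\mathbb E\|\nabla f(\bar x_k)\|^2\le4\Delta L-\tfrac12\|g\|^2+\|\xi\|^2+\tfrac12K\omega^2\le5\Delta L+\tfrac12K\epsilon^2.$$

For $K=\lceil10\Delta L/\epsilon^2\rceil$, the average of the $K$ summands is at most $\epsilon^2$. So some $k<K$ has $\mathbb E\|\nabla f(\bar x_k)\|\le\epsilon$. The same bound holds for a uniformly random $k<K$.

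**(Step 4: counting iterations.)** A phase takes $2r+2(4r+\min\{R(0),4D\})$ iterations. The first phase takes at most $\min\{R(\varsigma_0^2/(\Delta L)),4D\}$ more. Summing over $K$ phases proves the theorem. $\blacksquare$

### A.5 Proof to Theorem 3

Corollary 1 is the lower bound. It remains to show that the bound of Theorem 2 is $O(\mathsf T)$.

If $\ell=n$, then $D\le\ell$ and $\bar\tau_G(S)\le\max\{\ell,\lceil S/n\rceil\}$, which suffices. So assume $\ell=(1-\lambda)^{-1/2}$. It is enough to prove

$$\bar\tau_G(S)=O\big(S/n+\ell\Lambda(S/\ell^2)\big),\qquad D=O\big(\ell\Lambda(n/\ell)\big).\tag{8}$$

We use Tanner's expansion argument [19] with a Chebyshev polynomial, as in the diameter bound of [20]. Let $u\ge0$ and $R\ge R(u)$, so that $R\ge\ell$. We claim that

$$\frac1{V_{\min}(2R)}\le\frac1n+\frac1{R(1+u)}.\tag{9}$$

Fix a worker $i$ and put $I=N_R(i)$. If $I=[n]$, then $|N_{2R}(i)|=n$ and the bound holds for $i$. Otherwise $|I|\ge R$, because $G$ is connected. The vector $v=M_R\mathbf 1_I$ is supported in $N_{2R}(i)$, and its entries sum to $|I|$. By Lemma 2,

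$$\|v\|^2\le\frac{|I|^2}n+\frac{|I|}{1+u}.$$

Cauchy–Schwarz gives $|I|^2\le|N_{2R}(i)|\,\|v\|^2$, and (9) follows.

Now take $u=S/\ell^2$ and $R=\max\{R(u),\lceil S/n\rceil\}$. By (9),

$$\frac S{2R\,V_{\min}(2R)}\le\frac S{2Rn}+\frac S{2R^2(1+u)}\le1.$$

Thus $\bar\tau_G(S)\le2R$, which is the first part of (8).

Finally, take $u=n/\ell$ and $R=R(u)$. Then $R(1+u)>n$, so (9) gives $V_{\min}(2R)>n/2$. Any two balls of radius $2R$ therefore meet, and $D\le4R$. This is the second part of (8). $\blacksquare$

## B Asynchronous Algorithms

Consider the timing model of [3]. Worker $k$ computes one stochastic gradient at a time, and each takes time $h_k>0$. A message from $k$ needs time $\delta_{k\to i}\ge0$ to reach $i$. The delays satisfy the triangle inequality, and $\delta_{i\to i}=0$. A worker may use only coordinates that were nonzero in a response or message it has already received. For $s>0$, the equilibrium time of [3], minimized over the pivot worker, can be written as

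$$t^*(s)=\min_{i}\ \min\Big\{t>0:\ t\sum_{k:\ \max\{h_k,\delta_{k\to i}\}\le t}\frac1{h_k}\ge s\Big\}.$$

**Proposition 1.** *For $\sigma>0$, there is an instance with identical losses and oracles on which every such algorithm needs time $\Omega\big(\frac{\Delta L}{\epsilon^2}\,t^*(\sigma^2/\epsilon^2)\big)$ to reach $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$.*

This removes the factor $1/(1+\log n)$ from [3, Theorem 1]. For symmetric delays, it matches the time $O\big(\frac{\Delta L}{\epsilon^2}t^*(\sigma^2/\epsilon^2)\big)$ of Fragile SGD [3, Corollary 1].

*Proof.* Use the loss and oracle of Setting 1 with $w=\lceil32\log(2nH)\rceil$. Put $r=\frac12t^*(\sigma^2/(128\epsilon^2))$. Since $t^*(s)\le128\,t^*(s/128)$, we have $r\ge t^*(\sigma^2/\epsilon^2)/256$.

Call the interval $[jr,(j+1)r)$ epoch $j$. Draw in advance a seed for the $b$-th query that worker $k$ starts in epoch $j$. The response to this query can affect worker $i$ within the same epoch only if $bh_k\le r$ and $\delta_{k\to i}\le r$. By the choice of $r$, for each pair $(i,j)$ fewer than $\sigma^2/(128\epsilon^2)\le1/(8p)$ seeds meet these conditions.

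Apply Hoeffding's inequality as in Step 2 of Setting 1. With probability at least $1/2$, for all $i$ and all $j<H$, these seeds together have a $1$ in at most $w/4$ positions.

On this event, for $j\le H-1$, every query started before time $jr$ has level less than $j$. To see this, assume it for some $j\le H-2$. Take an earliest query of level at least $j+1$, and suppose that worker $i$ starts it before time $(j+1)r$. As in Step 3, (L) shows that more than $w/4$ of its coordinates $(j+1,m)$ were introduced by queries of level $j$ with $z_m=1$. These queries started in epoch $j$ and affected $i$ within that epoch, which is a contradiction.

So with probability at least $1/2$, block $H$ is zero at every worker until time $(H-1)r$. Now (5) completes the proof. $\blacksquare$
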